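# Timed specifications that remain determinizable for every test purpose

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-line test synthesis from timed automata requires determinizing the product of a specification and a test purpose. Whether a given product can be determinized is undecidable. We ask which determinizable specifications have a determinizable product with *every* test purpose, deterministic or not. We show that there are exactly two obstructions: long chains of internal actions that carry an unobserved date, and large bursts of actions that later actions can probe. Deciding their absence is PSPACE-complete. When they are absent, all deterministic products can be computed, given a deterministic version of the specification. These results follow from a theorem on arbitrary timed automata with internal actions, over finite words and with integer constants: it is PSPACE-complete to decide whether all timed-regular sublanguages have a deterministic observable projection.

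## 1 Introduction

Conformance testing compares a black-box system with its specification by running experiments on it. In off-line testing these experiments are computed in advance, so the tester has to know which outputs are allowed after every observation. A *test purpose* selects the behaviours that an experiment should reach.

Henry, Jéron and Markey [HJM18] develop such a method for timed automata [AD94], in the framework of [BJSK12]. They determinize the product of a specification with restarts and a test purpose, and then compute a strategy on the resulting automaton. Their determinization must be exact, since an approximate one [BSJK15] may make restarts unreachable. They therefore admit only those test purposes that give a determinizable product.

This restriction cannot be checked. Determinizability is undecidable [Fin06, Tri06], even for one clock [CLP20], and so is the removability of internal actions [BHR09]. Sufficient conditions are known [AFH99, BBBB09, BSJK15]. There is also a decision procedure for one-clock automata without internal actions, when the number of clocks of the result is fixed [CLP20]. All of these concern one automaton at a time. However, a specification is written once and then used with many test purposes, each bringing its own clocks and non-determinism.

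We ask *for which specifications the restriction excludes no test purpose*. To our knowledge this question has not been considered. The trivial test purpose requires the specification itself to be determinizable. Among such specifications we give an exact criterion, which is PSPACE-complete to decide. Any number of clocks, non-determinism and cycles of internal actions are allowed. The running example of [HJM18] fails the criterion.

The underlying theorem needs no determinizability assumption. Call a timed automaton *hereditarily determinizable* if every timed-regular subset of its behaviours has a deterministic observable language. Unlike determinizability, this property is decidable.

Several of our tools are borrowed. We use timed automorphisms as in [BL12, CLP20], and closing a set of configurations under automorphisms during a subset construction is an idea of [CLP20]. Our first obstruction is related to the precise actions of [BDGP98], which certify that internal actions cannot be removed. The pattern that detects the second adapts the criterion for infinite ambiguity of [WS91].

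Section 2 presents the models, and Section 3 translates the testing question into one about languages. Section 4 introduces the two obstructions and states the main theorems. Proofs are in the appendix.

## 2 Timed automata and their symmetries

### 2.1 Timed automata with internal actions

The finite alphabet is split into *observable* and *internal* actions. A *word* is a sequence $w=t_0(a_1,t_1)\cdots(a_m,t_m)$ with real *dates* $t_0\le\dots\le t_m$. Its *events* are the pairs $(a_i,t_i)$ and the origin $t_0$, which counts as observable. The *phase* of a date is its class modulo 1. The projection $\pi$ erases internal events.

**Definition 1.** A *timed automaton* (TA) $A$ has finitely many locations, one initial and some accepting, a finite set $X$ of clocks, and finitely many transitions. A transition carries an action, a set of clocks to reset, and a guard. A guard is a conjunction of comparisons of clocks with natural numbers, written in binary.

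A run starts at date $t_0$ with all clocks equal to zero. We write $L(A)$ for the set of accepted words, *internal events included*, and $O(A)=\pi(L(A))$. Location invariants can be moved into the guards without changing $L(A)$.

A TA is *deterministic* if it has no internal action and each word leads to at most one configuration. A language is deterministic if such a TA accepts it. The set of *continuations* of $u$ in a language $O$ is $u^{-1}O=\{v\mid uv\in O\}$.

**Definition 2.** We write $w\sim_H w'$ if the two words have the same actions and, for all $i<j$, the numbers $t_j-t_i$ and $t'_j-t'_i$ compare in the same way with each of $0,1,\dots,H$. A language is *$H$-local* if it is a union of $\sim_H$-classes, and *local* if it is $H$-local for some $H$.

If the constants of $A$ are at most $M$, then $L(A)$ is $M$-local. Hence deterministic languages are local, whereas $O(A)$ need not be.

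### 2.2 Automorphisms and regions

An *automorphism* is an increasing bijection $\varphi$ of $\mathbb R$ with $\varphi(t+1)=\varphi(t)+1$. We write $\mathrm{Aut}(D)$ for those fixing every date in $D$. Any increasing bijection of an open interval $I$ of length less than 1 extends to an automorphism that is the identity outside $I+\mathbb Z$. We say that this automorphism is *supported in* $I$.

Let $M\ge1$ bound the constants of $A$. A *configuration* consists of a location, the current date, and the last reset date of each clock. Reset dates more than $M$ time units old are replaced by $-\infty$. We use the region construction [AD94] in the following form.

- Two finite tuples of dates are related by an automorphism iff their corresponding differences compare in the same way with every integer. Automorphisms map runs to runs.
- The orbits of configurations are the *regions*. An *elementary guard* specifies, for each clock $x$, one of $x=c$ (with $c\le M$), $c<x<c+1$ (with $c<M$), or $x>M$. At most one time successor of a region satisfies a given elementary guard.
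- A *marked region* is the orbit of a configuration together with at most four phases, called *markers*. Markers behave as extra clocks counting modulo 1. The number $R$ of marked regions is at most exponential in the size of $A$, and their graph can be explored in polynomial space. A path in this graph can be followed from every member of its first vertex. If there is a marker, each edge lasts at most one time unit.

## 3 Testing framework

### 3.1 Specifications and test purposes

We recall what we need from [HJM18]. A *specification* $\mathcal S$ is a TA with invariants, whose observable actions are inputs and outputs. It is non-blocking. It has a *restart* input $\zeta$, which resets all clocks, leads to the initial location, and can be reached from every reachable configuration. A *trace* records the observable actions and delays of a run. The specification is *determinizable* if some deterministic TA with invariants has the same traces.

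A *test purpose* $\mathcal{TP}$ is a possibly non-deterministic TA over the whole alphabet of $\mathcal S$, whose guards may also read the clocks of $\mathcal S$. It has no invariants and enables every action in every configuration. The action $\zeta$ sends it back to its initial configuration.

The product $\mathcal S\times\mathcal{TP}$ synchronizes on all actions and has the same traces as $\mathcal S$. A deterministic automaton cannot change location during a delay, so we evaluate acceptance at observable actions. Thus a trace is *accepted* if it comes from a run that ends in an accepting location of $\mathcal{TP}$, and that is empty or ends with an observable action.

**Definition 3.** The product is *determinizable* if some deterministic TA with invariants has the same traces and the same accepted traces.

Such an automaton is the input of the remaining steps of [HJM18]. We do not require it to be produced by the particular algorithm of [BSJK15]. Its existence is undecidable even for a one-location specification that allows everything, since the test purpose can then be any TA.

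**Example 1.** The conveyor belt of [HJM18] is determinizable, and contains the following cycle. From Start, an internal action leads to Sort within 2 time units. Another leads to Boarding within 1 time unit. Exactly 3 time units later, the output *past* leads back to Start.

A one-clock test purpose can require that this cycle be followed and that Sort be entered at dates $1,5,9,\dots$ It accepts a sequence of outputs *past* iff the $i$-th one occurs in $[4i,4i+1]$ for all $i$. Place the first $k-1$ outputs at dates $4i+\frac12$ and the last one at $4k$. Moving the last one slightly earlier leaves the language, but preserves the $\sim_H$-class when $4k>H+1$. So this product is not determinizable.

### 3.2 From test purposes to sublanguages

**Definition 4.** A TA $A$ is *hereditarily determinizable* if $O(B)$ is deterministic for every TA $B$ with $L(B)\subseteq L(A)$.

Let $A_{\mathcal S}$ be the TA accepting the $\zeta$-free words of $\mathcal S$ whose last event is observable.

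**Proposition 1.** *Let $\mathcal S$ be determinizable. Then $\mathcal S\times\mathcal{TP}$ is determinizable for every test purpose $\mathcal{TP}$ iff $A_{\mathcal S}$ is hereditarily determinizable.*

## 4 Characterizing hereditary determinizability

A deterministic TA remembers a date only for a bounded time, and remembers only a bounded number of dates. Each limitation gives an obstruction. We fix a TA $A$ with clock set $X$.

### 4.1 Threads

In Example 1, internal events relay the phase of the origin while no observable event recalls it. A relay can also be made of inequalities.

**Definition 5.** A *thread of length $k\ge1$* in a word consists of events with dates $\theta_0,\dots,\theta_k$ and integers $0=n_0<\dots<n_k$ such that:

1. the sequence $(\theta_i-n_i)_i$ is non-decreasing or non-increasing, and the closed interval $J_0$ that it spans has length less than 1;
2. the first and last of these events are observable;
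3. no observable event dated strictly between $\theta_0$ and $\theta_k$ lies in the *band* $J_0+\mathbb Z$.

We say that $A$ has *long threads* if the words of $L(A)$ contain threads of unbounded length.

The automaton need not enforce the constraints of a thread. It only has to allow them, since a test purpose can enforce them.

**Proposition 2.** *$A$ has long threads iff some word of $L(A)$ has a thread of length greater than $R+1$. This is decidable in polynomial space.*

**Proposition 3.** *If $A$ has long threads, then $\pi(L(A)\cap L(K))$ is not local for some TA $K$ with at most $|X|+1$ clocks.*

Conversely, threads are the only source of non-locality. The proof eliminates the internal dates from a polyhedron of words, and finds a long thread near any new facet of the projection.

**Proposition 4.** *Suppose that all threads in $L(A)$ have length at most $N$, where $N\ge1$. If $L(B)\subseteq L(A)$ and the constants of $B$ are at most $M\ge1$, then $O(B)$ is $(NM+1)$-local.*

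### 4.2 Fans

**Definition 6.** Let $O$ be a language of observable words and let $c\ge1$ be an integer. A *fan of size $m$ and lag $c$* is a word $u$ with events at dates $d_0<\dots<d_m<d_0+1$ such that, for each $1\le i\le m$, some continuation in $u^{-1}O$ has an event in $[d_{i-1},d_i)+c$. That event is called a *probe*.

We say that $A$ has *wide fans* if, for some lag, $O(A)$ has fans of unbounded size.

Different probes may belong to different continuations, accepted along different runs on $u$. We may always assume that $u$ ends at date $d_m$.

**Example 2.** A location with an unguarded input loop has wide fans. If the loop is only enabled before date 1, and all later actions occur at integer dates, then fans have size at most 1. So bursts of actions can be harmless.

Cycles of internal actions can be harmless too. If observable events occur at every integer date and at no other date, then threads have length 1 and there is no fan of positive size.

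**Proposition 5.** *If $A$ has wide fans, then $\pi(L(A)\cap L(K))$ is not deterministic for some TA $K$ with at most one clock.*

Without wide fans, most dates in a burst can be forgotten, because no future event separates them from their neighbours.

**Proposition 6.** *If $O(B)$ is $H$-local and $B$ has no wide fans, then a deterministic TA for $O(B)$ can be computed from $B$ and $H$.*

To detect wide fans, we isolate a burst from its past and reduce to a question on finite automata.

**Proposition 7.** *Given $A$ such that $O(A)$ is local, one can decide in polynomial space whether $A$ has wide fans.*

### 4.3 Main results

**Theorem 1.** *For every TA $A$, possibly with internal actions, the following are equivalent:*

1. *$A$ is hereditarily determinizable;*
2. *$\pi(L(A)\cap L(K))$ is deterministic for every TA $K$ with at most $|X|+1$ clocks;*
3. *$A$ has neither long threads nor wide fans.*

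*Deciding these conditions is PSPACE-complete. When they hold, a deterministic TA for $O(B)$ can be computed for any $B$ with $L(B)\subseteq L(A)$.*

**Theorem 2.** *A determinizable specification $\mathcal S$ has a determinizable product with every test purpose iff $A_{\mathcal S}$ has neither long threads nor wide fans. On determinizable specifications, deciding this is PSPACE-complete. When it holds, the deterministic product can be computed from $\mathcal S$, a deterministic version of $\mathcal S$, and the test purpose.*

**Remark.** Unlike [HJM18], we have not excluded Zeno runs. If $A$ has none, threads are the only obstruction. Indeed, along a large fan, two configurations with distinct dates in $(d_0,d_0+1)$ are related by an automorphism fixing $d_0$. Iterating this automorphism on the run between them gives a Zeno run. The lower bounds hold without Zeno runs.

## 5 Conclusion

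Although it is undecidable whether one test purpose is admissible for exact off-line synthesis, it is decidable whether all are, for a determinizable specification. A negative answer points to a long thread or a wide fan.

Two questions remain. First, Theorem 2 assumes that $\mathcal S$ is determinizable. The reason is that a specification can constrain the dates of restarts and of the ends of traces, which test purposes cannot do. We do not know whether this assumption is decidable when both obstructions are absent. Second, we have not studied the optimal size of the deterministic products.

# Appendix

## A Testing framework

**Proof of Proposition 1.** Suppose that $A_{\mathcal S}$ is hereditarily determinizable. Let $B$ accept the $\zeta$-free words of $\mathcal S\times\mathcal{TP}$ that end with an observable event in an accepting location. Then $L(B)\subseteq L(A_{\mathcal S})$, so $O(B)$ has a deterministic TA. Complete this TA with a sink, and add restart transitions from all locations.

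A trace of $\mathcal S$ is accepted by the product iff its part after the last restart is in $O(B)$, because $\mathcal{TP}$ never blocks and is reinitialized by $\zeta$. So the product of our TA with a deterministic version of $\mathcal S$ satisfies Definition 3.

Conversely, let $L(B)\subseteq L(A_{\mathcal S})$. Turn $B$ into a test purpose by adding a rejecting sink and restart transitions. Deleting $\zeta$ from a determinization of the product gives a deterministic TA for $O(B)$. ∎

## B Threads

**Proof of Proposition 2.** Take an accepting run on a word $w$ with a thread of length $k>R+1$. Write $J_n=J_0+n$, so that $\theta_i\in J_{n_i}$. For some sign $\varepsilon\in\{1,-1\}$,
$$\varepsilon\bigl(\theta_h-\theta_{h-1}-(n_h-n_{h-1})\bigr)\ge0\qquad(1\le h\le k).\tag{1}$$

Let $s_i$ be the configuration just after the $i$-th thread event, and mark the phases of the two ends of $J_0$. There are $0<i<j<k$ and an automorphism $\varphi$ that maps $s_i$ to $s_j$ and preserves both markers. With $d=n_j-n_i$, it maps each $J_n$ onto $J_{n+d}$.

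Cut $w=w_1w_2w_3$ after these two events. For $m\ge1$, the word
$$w^{(m)}=w_1\,w_2\,\varphi(w_2)\cdots\varphi^{m-1}(w_2)\,\varphi^{m-1}(w_3)$$
is accepted. The map $\varphi$ preserves the band and the inequalities (1). Moreover $\varphi^{m-1}(\theta_k)=\theta_k+(m-1)d$, since $\theta_k$ is an end of $J_{n_k}$. So the copies of the thread events form a thread of length $k+(m-1)(j-i)$ with the same band.

For the algorithm, guess a path of marked regions. Two markers delimit the band, a third stores the phase of the latest thread event, and a bit records whether time has left the band since that event. This suffices to check Definition 5. The length is counted in binary up to $R+2$. ∎

**Proof of Proposition 3.** We keep the notation of the previous proof.

*Case 1: $w_2$ contains an observable event.* Let $K$ read the action sequences of the words $w^{(m)}$, and check with one clock the copies of (1) at the thread events.

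Fix $H$, and take $m$ such that $n=n_k+(m-1)d>H+2$. Let $e$ and $f$ be the positions of the two ends of the thread in $u=\pi(w^{(m)})$. The number of observable events determines $m$. Summing the inequalities, every word of $\pi(L(A)\cap L(K))$ of the same length as $u$ therefore satisfies
$$\varepsilon(t_f-t_e-n)\ge0.\tag{2}$$

Choose an open interval $I\supset J_0$ of length less than 1 such that $I+\mathbb Z$ contains no date of $u$ strictly between $t_e$ and $t_f$. Both $t_f$ and $t_e+n$ lie in $I+n$. So some $\psi$ supported in $I$ satisfies $\varepsilon(\psi(t_f)-t_e-n)<0$.

Obtain $u'$ by applying $\psi$ to the events of $u$ dated after $t_e$. Pairs of events both dated after $t_e$ keep their comparisons with integers. Pairs both dated before $t_f$ are unchanged. All other pairs are more than $n-2>H$ apart in both words. Hence $u'\sim_H u$, but $u'$ violates (2). The language is not $H$-local.

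*Case 2: $w_2$ contains only internal events.* Strengthen each transition of the run by the elementary guard that it satisfies. Let $\beta$ be the resulting sequence of transitions for $w_2$, and let $r$ be the region of $s_i$. Every run along $\beta$ that starts in $r$ ends in $r$.

Let $T_m$ be the set of durations of runs along $\beta^m$ starting in $r$. It is an interval, since regions and guards are convex. By the construction of $w^{(m)}$, it meets $(md-1,md+1)$. There are two possibilities.

- (a) Some $T_m$ contains a positive integer $c$. Put $\gamma=\beta^m$. Automorphisms preserve integer durations, so $\gamma$ can be run in time exactly $c$ from every configuration of $r$.
- (b) No $T_m$ does. Then $T_m\subseteq[md-1,md+1]$ for all $m$. Put $\gamma=\beta$ and $c=d$.

Let $e$ be the last observable event of $w_1$ and $f$ the first one of $w_3$. Let the integer $C$ bound both the time from $e$ to the end of $w_1$ and the time from the end of $w_2$ to $f$. Put $q=2C+3$.

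The automaton $K$ follows the strengthened transitions of $w_1$, then $\gamma^{pq}$ for any $p\ge1$, then those of $w_3$. With one more clock it checks the two bounds $C$ and, in case (a), that each copy of $\gamma$ lasts exactly $c$. We have $L(K)\subseteq L(A)$. Every value of $p$ is realized, since an automorphic image of the run on $w_3$ starts from every configuration of $r$.

In $O(K)$, the delay between the consecutive events $e$ and $f$ lies in $[pqc-1,\,pqc+2C+1]$. So it takes arbitrarily large values and also omits arbitrarily large values. Replacing a delay greater than $H$ by another such delay preserves $\sim_H$. Hence $O(K)$ is not local. ∎

**Proof of Proposition 4.** Put $H=NM+1$ and let $w\in L(B)$. We identify words with their vectors of dates. Let $T$ be the $\sim_H$-class of $\pi(w)$, and let
$$Q=\{w'\mid w'\sim_M w,\ \pi(w')\in T\}\subseteq L(B),\qquad P=\pi(Q).$$
It suffices to prove $P=T$.

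The set $Q$ is defined by equalities and strict inequalities on differences of dates. We view each constraint as an arc from $i$ to $j$, saying $t_j-t_i>c$ or $t_j-t_i\ge c$ with $c\in\mathbb Z$. Non-strict arcs come only from equalities. Arcs touching an internal event have $|c|\le M$.

By Fourier–Motzkin elimination, $P$ is defined within $T$ by finitely many *path constraints* $t_f-t_e\ge c$ or $t_f-t_e>c$. Each is the sum of the arcs on a path between observable events $e$ and $f$ whose intermediate events, at least one, are internal. It is strict iff one of these arcs is strict.

*Claim.* Fix such a path and a word of $Q$ in which $\eta=t_f-t_e-c<1$. Let $J=[t_e,t_e+\eta]+\mathbb Z$. Suppose that, going from $t_e$ to $t_f$, one meets observable dates $d$ and then $d'$, with the phases of $t_e$ and $t_f$ respectively. If no observable date in $J$ lies strictly between $d$ and $d'$, then $|d'-d|<H$.

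To prove the claim, assume $t_e\le t_f$. The other case is symmetric, reading the path backwards. Let $v_0,\dots,v_p$ be the events on the path, and let $0=c_0,\dots,c_p=c$ be the partial sums of its constants. Then $|c_i-c_{i-1}|\le M$, and $t_{v_i}-c_i$ is non-decreasing from $t_e$ to $t_e+\eta$.

Write $d=t_e+a$ and $d'=t_e+\eta+a'$, with integers $0\le a\le a'\le c$. If $d'-d\ge H$, then $a'>a+NM$. For $h=1,\dots,N$, take the first $v_i$ with $c_i>a+(h-1)M$. It satisfies $c_i\le a+hM$. These $N$ events, preceded by an observable event at $d$ and followed by one at $d'$, form a thread of length $N+1$ with band $J$. This contradicts $Q\subseteq L(A)$ and proves the claim.

Call two observable events *linked* if a chain of equalities of $T$ connects them. The affine hull $V$ of $T$ has one free date for each class of linked events, and $T$ is convex and open in $V$.

*Non-strict path constraints hold on $T$.* Such a path consists of equalities, so $\eta=0$ in $w$. By the claim, consecutive observable dates in $t_e+\mathbb Z$ between $t_e$ and $t_f$ differ by an integer less than $H$. So $e$ and $f$ are linked, and $t_f-t_e=c$ on all of $T$. It follows that $P$ is a non-empty open subset of $V$.

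*Strict path constraints hold on $T$.* Suppose that one fails somewhere in $T$. Its left-hand side is then not constant on $V$, so it fails on a non-empty open subset of $T$.

Consider the countably many hyperplanes of $V$ on which two unlinked events have a given integer difference. Choose a segment from $P$ to that open subset which avoids the intersection of any two distinct hyperplanes. This is possible because these intersections are empty or have codimension 2.

Let $y$ be the first point of the segment outside $P$. At $y$, some strict path constraint becomes an equality $t_f-t_e=c$, with $e$ and $f$ in distinct classes $E$ and $F$. No third class has their phase at $y$. Take a point of the segment just before $y$, and lift it to $w'\in Q$. If this point is close enough to $y$, then $\eta<1$ in $w'$, and the observable events of $w'$ in $J$ are exactly those of $E\cup F$.

At $y\in T$, all distances between $E$ and $F$ are integers. They exceed $H$, since otherwise the classes would be linked. So they exceed $H$ throughout $T$. Each class is connected by steps of length at most $H$, so one class lies entirely before the other. The two closest dates $d$ of $E$ and $d'$ of $F$ in $w'$ now contradict the claim. Hence $P=T$. ∎

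## C Fans

**Proof of Proposition 5.** Let $O=O(A)$ have unbounded fans of lag $c$. For $0\le j\le R$, let $K_j$ be the following property: the observable event followed by exactly $j$ observable events occurs exactly $c$ time units after some observable event. A one-clock TA that ignores internal actions checks it.

Suppose that $O$ and all the $O\cap K_j$ have deterministic TAs, with $k$ clocks in total. Take a fan $u$ of size $m=2k+2$ ending at $d_m$. Among the $k+1$ intervals $(d_0,d_2),(d_2,d_4),\dots$, some $I=(d_{i-2},d_i)$ contains no phase of a reset date stored by these automata after $u$. Every automorphism supported in $I$ therefore preserves $u^{-1}O$ and all the sets $u^{-1}(O\cap K_j)$.

Take a continuation with a probe in $[d_{i-1},d_i)+c$. By shortening the accepting run after the probe, we may assume that $j\le R$ observable events follow it.

An automorphism supported in $I$ moves the probe to $d_{i-1}+c$. The new continuation is in $u^{-1}O$, and hence in $u^{-1}(O\cap K_j)$. A second such automorphism moves the probe to $d+c$, where $d\in I$ is not a date of $u$. The result must still be in $u^{-1}(O\cap K_j)$. But the word has no event at date $d$, a contradiction. So $O$ or some $O\cap K_j$ is not deterministic. ∎

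**Proof of Proposition 6.** Let $O=O(B)$, and let $u$ be an observable word ending at date $t$. An interval $[d,d')$ of length less than 1 is *deaf* if no continuation in $u^{-1}O$ has an event in $[d,d')+c$ with $c\in\{1,\dots,H\}$. A deaf interval stays deaf when $u$ is extended.

We maintain a set $D\subseteq[t-H-1,t]$ of dates of $u$, containing $t$, and a set $Z$ of configurations of $B$ at date $t$. They satisfy three conditions.

- (I1) Every date of $u$ in $[t-H,t]$ is in $D$, or in a deaf interval $[d,d')$ between consecutive elements of $D$.
- (I2) The observable continuations accepted from $Z$ form $u^{-1}O$.
- (I3) $Z$ is invariant under $\mathrm{Aut}(D)$.

*Condition (I1) makes $u^{-1}O$ invariant under $\mathrm{Aut}(D)$.* Let $uv\in O$ and $\varphi\in\mathrm{Aut}(D)$. Then $\varphi(u)\varphi(v)\in O$, so it suffices to show $u\,\varphi(v)\sim_H\varphi(u)\varphi(v)$. Only pairs formed by a date $x$ of $u$ and a date $y$ of $\varphi(v)$ need checking.

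- If $x\in D$, then $\varphi(x)=x$.
- If $x<t-H$, then also $\varphi(x)<t-H$, and both are more than $H$ before $y$.
- Otherwise $x$ and $\varphi(x)$ lie in the interior of one deaf interval $[d,d')$ with ends in $D$. We have $y\ge d'$. Also $y\notin(d,d')+c$ for $1\le c\le H$, since $\varphi$ preserves these intervals. So $y-x$ and $y-\varphi(x)$ compare in the same way with $0,\dots,H$.

*Update.* Initially $D=\{t_0\}$ and $Z$ contains only the initial configuration. On an event $(a,t')$ we proceed as follows.

1. Replace $Z$ by the configurations reached from it through internal transitions followed by $a$ at date $t'$.
2. Add $t'$ to $D$ and delete the dates less than $t'-H-1$.
3. While $D$ has consecutive elements $d<d'<d''$ with $[d,d'')$ deaf, delete the earliest such $d'$.
4. Close $Z$ under $\mathrm{Aut}(D)$.

Step 1 gives (I2) for the extended word. Step 2 gives (I1), because deaf intervals are shorter than 1, and step 3 preserves it. Step 4 gives (I3), and preserves (I2) by the invariance just proved.

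*Finiteness.* Suppose that, after step 3, $D$ has $2m+1$ elements in an interval of length less than 1. They delimit $m$ disjoint intervals that are not deaf. This gives a fan of size at least $m/H$ for some lag $c\le H$ (we may assume $H\ge1$). So $|D|$ is bounded. By (I3), $Z$ is a union of regions of $B$ enriched with one clock for each date of $D$. Hence the pairs $(D,Z)$ fall into finitely many orbits.

*The automaton.* A location is such an orbit, together with an assignment of distinct clocks to the dates of $D$. It is accepting if the empty continuation is accepted from $Z$.

The update commutes with automorphisms, since deafness is determined by $Z$. For $t'-t\le H+2$, the new orbit and the dates kept therefore depend only on the old orbit, on $a$, and on the elementary guard satisfied by the clocks, with constants up to $2H+3$. This defines the transitions. A free clock is reset for the new date.

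For $t'-t>H+2$ we use the transition for the delay $H+2$, which discards all old dates. This is correct because $O$ is $H$-local.

Finally, step 1, deafness and acceptance are reachability questions in the enriched region graph of $B$. So the reachable locations and their transitions can be computed. ∎

For Proposition 7 we encode bursts as finite words. Let $z\in O(A)$, and let $J=(\alpha,\beta)$ have length less than 1, with the origin of $z$ dated at most $\alpha$. Split $z=z_1z_2z_3$ into the events before, in and after $J$. The *burst* $z_2$ is *fresh* if no date of $z_1$ lies in $J+\mathbb Z$.

Let $b_1<\dots<b_\ell$ be the distinct dates of $z_2$, and put $b_{\ell+1}=\beta$. The *code* of the burst is $x_1\#\cdots x_\ell\#$, where $x_i$ lists the actions at date $b_i$. Position $i$ is *hit* if $z_3$ has an event in $[b_i,b_{i+1})+\mathbb Z$. The corresponding *marking* of the code replaces its $i$-th $\#$ by $\bullet$.

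Let $\mathcal F$ be the set of all markings obtained from a fresh burst and a hit position. Call $\mathcal F$ *unbounded* if, for every $k$, some code has $k$ different markings in $\mathcal F$. These markings may come from unrelated words.

**Lemma C.1.** *If $O(A)$ is $H$-local, then $A$ has wide fans iff $\mathcal F$ is unbounded.*

*Proof.* Suppose that $\mathcal F$ is unbounded. Take a code with many markings, and an accepting run witnessing each of them. After applying automorphisms, all witnesses have the same $J$ and the same $z_2$.

Let $s_i$ be the configuration of the $i$-th run at date $\alpha$, after all its transitions dated at most $\alpha$. Keeping a fraction at least $1/R$ of the runs, we may assume $s_i=\varphi_i(s_1)$ with $\varphi_i\in\mathrm{Aut}(\{\alpha,\beta\})$. Write $\varphi_i=\chi_i\psi_i$, where $\psi_i$ is supported in $J$ and $\chi_i$ is the identity on $J+\mathbb Z$.

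Apply $\psi_i$ to the first run up to $s_1$, and $\chi_i^{-1}$ to the $i$-th run from $s_i$ on. The two pieces meet at $\psi_i(s_1)=\chi_i^{-1}(s_i)$. The first piece keeps its observable word, by freshness. The second keeps $z_2$ and its hit position. We thus obtain one word $u=z_1z_2$ whose continuations hit many positions.

In each of these runs, mark the phase of the hitting event. Replace the part of the run from date $\beta$ to that event by a shortest path of marked regions, and then continue to acceptance. The lags are now at most $R+2$. Keeping the most frequent lag and discarding position $\ell$ gives a fan. Since there are finitely many possible lags, $A$ has wide fans.

Conversely, fix $k$ and take a sufficiently large fan $u$ ending at $d_m$. Group its intervals into disjoint open *blocks* $I=(d_a,d_{a+k+2})$. A block is *clean* if no date of $u$ lies in $I-c'$ with $c'\in\{1,\dots,H\}$.

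*Case 1: some block $I$ is clean.* Choose $J$ containing $d_{a+1},\dots,d_{a+k+1}$, with closure inside $I$. Choose $\psi$ supported in $I$ that sends all dates of $u$ up to $d_a$ outside $J+\mathbb Z$, and apply it to those events only.

An event that moves stays in some $I-c'$ with $c'>H$. It is thus more than $H$ before every event dated after $d_a$, both before and after the move. By locality, all continuations of the fan remain accepted. The burst in $J$ is now fresh, and their probes hit $k$ different positions.

*Case 2: no block is clean.* For some $c'\le H$, there are then many dates $e_1<\dots<e_p<e_1+1$ of $u$ such that the $e_q+c'$ lie in distinct blocks. Each interval $(e_q,e_{q+1})+c'$ contains the end of a block, which is a date of $u$.

Fix one accepting run on an extension of $u$. Let $s$ be its configuration at date $e_1$, after all transitions dated at most $e_1$. Since $s$ stores at most $|X|$ dates and $p$ is large, some $I'=(e_b,e_{b+k+2})$ contains none of their phases.

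Choose $J$ containing $e_{b+1},\dots,e_{b+k+1}$, with closure inside $I'$. Choose $\psi$ supported in $I'$ that sends all dates of $u$ up to $e_1$ outside $J+\mathbb Z$. As $\psi$ fixes $s$, applying it to the part of the run before $s$ gives an accepting run. In its observable word, the burst in $J$ is fresh and $k$ different positions are hit. ∎

**Proof of Proposition 7.** The language $\mathcal F$ is accepted by a finite automaton built on marked regions. Its markers store $\alpha$, $\beta$, the phase of the hitting event, and the phase of the latest observable event. It works in three stages:

1. it silently simulates a prefix, checking freshness;
2. it reads the marked code during one traversal of $J$;
3. it silently simulates a suffix that contains the hit and ends in an accepting location.

Its states have polynomial size. After removing silent moves, its transitions can be tested in polynomial space.

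We claim that $\mathcal F$ is unbounded iff there are a reachable state $p$, a co-reachable state $q$, an unmarked word $y$ and a marking $y'$ of $y$ with
$$p\xrightarrow{y}p,\qquad p\xrightarrow{y'}q,\qquad q\xrightarrow{y}q.\tag{3}$$

Given (3), the words $y^iy'y^{k-1-i}$, with a fixed prefix and suffix, are $k$ accepted markings of one code.

Conversely, take a code with many accepted markings, and cut it after each markable position. Colour each pair of cuts by the transition relation of the unmarked factor between them. Ramsey's theorem gives four cuts whose pairs all have the same colour $\rho$. In particular $\rho\circ\rho=\rho$. The cuts delimit factors $y_1,y_2,y_3$. Let $y_2'$ be $y_2$ with its last letter marked. Some accepting run contains
$$p_0\xrightarrow{y_1}p_1\xrightarrow{y'_2}q_0\xrightarrow{y_3}q_1.$$
Since $\rho=\rho^n$ for all $n\ge1$, there is a state $p$ with $(p_0,p),(p,p),(p,p_1)\in\rho$. Likewise there is a state $q$ with $(q_0,q),(q,q),(q,q_1)\in\rho$. Then $y=y_1y_2y_3$ and $y'=y_1y'_2y_3$ satisfy (3).

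Pattern (3) is a reachability question in the product of three copies of the automaton, so it is decidable in polynomial space. Lemma C.1 concludes. ∎

## D Main results

**Proof of Theorem 1.** The product construction gives $1\Rightarrow2$. Propositions 3 and 5 give $2\Rightarrow3$.

Assume condition 3, and let $L(B)\subseteq L(A)$. By Propositions 2 and 4, $O(B)$ is $H$-local for a computable $H$. Fans of $O(B)$ are fans of $O(A)$, so Proposition 6 computes a deterministic TA for $O(B)$. This gives condition 1.

To decide condition 3, first test for long threads with Proposition 2. If there are none, then $O(A)$ is local by Proposition 4, and Proposition 7 applies. Hardness is proved below, for automata of the form $A_{\mathcal S}$. ∎

**Proof of Theorem 2.** Everything but hardness follows from Theorem 1 and the proof of Proposition 1.

We reduce from acceptance for Turing machines that repeatedly sweep $n$ binary cells from left to right, which is PSPACE-complete. Every simulating transition has guard $y=1$, resets the clock $y$, and carries its own input action. A sweep takes $2n$ transitions, and the first sweep writes the input.

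The clock $x_i$ is reset by transition $2i-1$ of a sweep to write 0 in cell $i$, and by transition $2i$ to write 1. Transition $2i-1$ of the next sweep reads the cell by testing $x_i=2n$ or $x_i=2n-1$.

The location of the accepting state has no simulating transition. Give it an internal loop with guard $y=1$ and an input loop with guard $y\ge1$, both resetting $y$. Add a restart with guard $y\ge1$ to every location, and use no invariants.

This defines a specification $\mathcal S$ without Zeno runs. Deleting the internal loop leaves a deterministic automaton with the same traces, so $\mathcal S$ is determinizable. Consecutive events are at least one time unit apart, so $A_{\mathcal S}$ has no wide fans.

If the machine does not accept, no internal event occurs and all threads have length 1. If it accepts, enter the accepting location, take the internal loop $k-1$ times, and then take the input loop, all at unit intervals. This is a thread of length $k$, for any $k$. Hence $A_{\mathcal S}$ is hereditarily determinizable iff the machine does not accept. ∎
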